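# Core-Periphery Networks: Converse Theorems for the Axiom-based Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avin, Borokhovich, Lotker and Peleg showed that networks obeying three core-periphery axioms solve many tasks in a constant number of rounds. We ask whether a fast network must have a core. Algorithms may depend on the topology, and the core may be *virtual*: its links may be emulated through the network, and one node may play several core roles.

We prove that on every network the best delay of such a core equals, up to a constant factor, the time needed for two tasks. One is transposing a permutation matrix deterministically. The other is evaluating a typical (non-explicit) Boolean function on groups of $\sqrt n$ inputs. Messages may be coded arbitrarily.

For store-and-forward algorithms, constant-time transposition alone forces a virtual core that is a product of cliques, and we determine the number of factors needed in the worst case. In networks with $O(n)$ links, degree $O(\sqrt n)$ and diameter at most 3, deterministic constant-time transposition forces the original axioms. This fails at diameter 4.

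## 1. Introduction

A designer who has found one fast network architecture would like to know whether there are essentially different ones. The architecture of [Avin et al., 2014] is specified by three axioms: the core has a balanced boundary, it emulates a clique in constant time, and the periphery convergecasts to it in constant time. The resulting *CP-networks* can have a linear number of links and still transpose a permutation matrix, or rank $n$ values, in $O(1)$ rounds. That paper also shows that for each axiom, some network obeying the other two is slow. It does not say what a fast network must look like.

Three examples show that a literal converse is false:

- the star;
- the clique with every edge subdivided;
- the Cartesian product of two $a$-cliques, with $a$ leaves attached to each vertex.

All three have $O(n)$ links and transpose in $O(1)$ rounds. None is a CP-network, because none has a dense subgraph on $\Omega(\sqrt n)$ nodes. Yet each has a core in disguise. In the first, one node plays all the core roles. In the second, the core links are paths. In the third, the core is a product of cliques.

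We ask whether these are the only ways in which a fast network can depart from the axioms. To make the question precise we define a *$k$-dimensional core*. It is a product of $k$ cliques of size about $n^{1/(k+1)}$, whose vertices are hosted by nodes of the network and represent the nodes in a balanced way. Its *delay* is the time needed to emulate its links and to communicate with the represented nodes. Let $\tau_k(G)$ be the least delay of such a core in $G$. Dimension 1 is the virtual form of the original design.

Our main result concerns two tasks that take $O(1)$ rounds on every CP-network. The first is matrix transposition. The second is *area aggregation*, in which a Boolean function $f$ is evaluated on the inputs of each of a number of disjoint areas. For fixed $k$, areas of size $\lceil n^{1/(k+1)}\rceil$ and almost every $f$, the round complexities of these tasks satisfy
$$T_{\rm MT}(G)+T_f(G)=\Theta(\tau_k(G))\qquad\text{for every } n\text{-node network } G .$$
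Thus a network that matches CP-networks on these two tasks contains a virtual core of constant delay. Table 1 lists this result together with our other converses.

| Done in $O(1)$ rounds | Restriction | Structure forced, with delay $O(1)$ | Where |
|---|---|---|---|
| Transposition, and aggregation on areas of size $n^{1/(k+1)}$ | typical $f$ | core of dimension $k$ | Theorem 4 |
| Transposition along paths of $h$ edges | store-and-forward | dimension $h-1$, or $h-2$ with $O(n)$ links; both optimal | Theorem 6 |
| Rank finding | comparison-based | core of constant dimension | Corollary 1 |
| Transposition | $O(n)$ links, degree $O(\sqrt n)$, diameter $\le3$ | the original axioms | Theorem 7 |

*Table 1: Converse theorems. Algorithms know the topology and are deterministic, except that aggregation may be randomized.*

The main difficulty is to extract a core from an arbitrary aggregation algorithm. Such an algorithm may code its messages, and the nodes that learn much may change from input to input. We expose the nodes' views one at a time and give weight to the unlikely ones. If the total weight is large, the weights can be realized as a flow, which yields the core. If it is small, the algorithm has a short description on a large set of inputs, which is impossible for a typical $f$.

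The results have three limitations. The function $f$ is not explicit. We do not know whether transposition alone forces a core in general networks when coding is allowed. Finally, like the original axioms, our theorems assert that protocols exist and do not address finding them in an unknown network.

We turn to related work. [Balliu et al., 2016] studied how sparse a clique emulator can be and gave a faster MST algorithm for CP-networks. We know of no earlier converse to the axioms. Round bounds that are tight on every topology were obtained for set disjointness and element distinctness by [Chattopadhyay et al., 2017], and for MST and related problems by [Haeupler et al., 2021]. They are tight up to polylogarithmic factors, so they do not identify the networks with constant running time.

[Meyer auf der Heide and Scheideler, 2001] showed that a network that routes every permutation offline in $R$ steps can do so online and deterministically in $O(R\log_R n)$ steps, with constant-size buffers. Our structural results give $O(R^2)$ steps, with no restriction on buffers (Corollary 2). This is independent of $n$, and is an improvement whenever $R\log R=o(\log n)$.

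Several of our tools are classical. The timed graph and its cut bound come from [Ford and Fulkerson, 1958] and [Ahlswede et al., 2000], and are central in [Chattopadhyay et al., 2017]. Counting arguments give hard functions for the congested clique in [Drucker et al., 2014] and [Korhonen and Suomela, 2018]. Our exposure process is in the spirit of the common-bits argument of [Valiant, 1977] and the input partitions of [Göös et al., 2017].

Section 2 defines virtual cores and develops their basic properties. Section 3 proves the main theorem. Section 4 treats the remaining rows of Table 1.

## 2. Axioms for virtual cores

### 2.1. Preliminaries

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$, $m$ edges and maximum degree $\Delta$. Logarithms are binary. A *word* is a string of $B=\lceil\log n\rceil$ bits. In each round, each node sends exactly one word to each neighbor. Any CONGEST algorithm can be put in this form at a constant-factor cost. Algorithms may depend on $G$, have unlimited local computation, and are deterministic unless stated otherwise.

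We consider three tasks.

- **Matrix transposition (MT).** Node $v$ holds a word $x_v$ and an index $\pi(v)$, where $\pi$ is a permutation. Node $\pi(v)$ must output $(v,x_v)$. This is transposition with one nonzero entry per row and column.
- **Rank finding (RF).** The nodes hold distinct $O(\log n)$-bit values, and each must output the rank of its value.
- **Area aggregation (AA$_f$).** Here $f$ is a Boolean function of $q$ words. The *areas* are the first $\lfloor n/q\rfloor$ blocks of $q$ consecutive nodes. Each node holds a word, and the first node of each area must output $f$ of the words in that area.

Their round complexities on $G$ are $T_{\rm MT}(G)$, $T_{\rm RF}(G)$ and $T_f(G)$.

A *pattern* is a list of source-destination pairs known in advance. To *realize* it is to deliver an arbitrary word for each pair. A *schedule* realizes a pattern by forwarding the words unchanged along fixed routes at fixed times. A schedule can be run backward. By König's edge-coloring theorem, a pattern in which everyone sends and receives at most $\ell$ words splits into $\ell$ partial permutations.

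The *view* of a node consists of its input, its output, and the words it sends and receives on each edge in each round.

The *timed graph* for $T$ rounds has a source and vertices $(v,t)$ for $0\le t\le T$. It has unit-capacity arcs from the source to every $(v,0)$, and from $(u,t-1)$ to $(v,t)$ whenever $u,v$ are adjacent. It has infinite-capacity arcs from $(v,t-1)$ to $(v,t)$. For $S\subseteq V$, let $\phi(S)$ be the maximum flow from the source to $S\times\{T\}$. An integral flow gives a $T$-round schedule that moves the words of distinct nodes.

**Lemma 1.** *If every input is one word, then in any $T$-round algorithm the tuple of views of $S$ takes at most $2^{B\phi(S)}$ values.*

*Proof.* Each unit arc carries one word, either an input or a message. Take a minimum cut. If $(v,t)$ is on the sink side and $t>0$, then so is $(v,t-1)$. Every unit arc entering $(v,t)$ either belongs to the cut or starts on the sink side. By induction on $t$, the $\phi(S)$ words on the cut determine the state of $v$ after round $t$ for every sink-side vertex $(v,t)$. ∎

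### 2.2. Cores and their axioms

Recall that $G$ is a CP-network if it has a set $\mathcal C\subseteq V$ with the following properties.

- $\mathcal A_B$. Every node of $\mathcal C$ has $d_{\rm out}/(d_{\rm in}+1)=O(1)$, where $d_{\rm out}$ and $d_{\rm in}$ count its neighbors outside and inside $\mathcal C$.
- $\mathcal A_E$. The graph $G[\mathcal C]$ can deliver a separate word between every ordered pair of its nodes in $O(1)$ rounds.
- $\mathcal A_C$. In $O(1)$ rounds, a word from every node outside $\mathcal C$ can be delivered to some node of $\mathcal C$.

By [Avin et al., 2014, Theorem 2], these imply that $|\mathcal C|=\Omega(\sqrt n)$, and that every core node has $d_{\rm in}=\Omega(|\mathcal C|)$ and $d_{\rm out}=O(|\mathcal C|)$.

Now fix $k\ge1$ and let $q=\lceil n^{1/(k+1)}\rceil$. Implied constants may depend on $k$. A *$k$-dimensional core of delay $\tau$* has a set $[q]^k$ of *seats*. Each seat is *hosted* by a node, which sends and receives on its behalf, and a node may host several seats. Each node has one seat as its *representative*. We require the following.

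- $\mathcal A_B^*$. **Balance.** Every seat represents at most $q$ nodes.
- $\mathcal A_E^*$. **Emulation.** In $\tau$ rounds of $G$, every seat can send a separate word to each seat that differs from it in exactly one coordinate.
- $\mathcal A_C^*$. **Convergecast.** In $\tau$ rounds of $G$, every node can send a word to its representative. The same holds in the opposite direction.

The least such $\tau$ is $\tau_k(G)$.

### 2.3. Implications of the axioms

Some seat represents at least $n/q^k=\Omega(q)$ nodes, and its host receives at most $\tau\Delta$ words. Hence
$$\tau_k(G)=\Omega(q/\Delta).\tag{1}$$

The next claim relates dimension 1 to the original axioms.

**Claim 1.** *Every CP-network has $\tau_1=O(1)$. Conversely, suppose that $\tau_1(G)=O(1)$ and $\Delta=O(\sqrt n)$. Then joining all pairs of hosts by edges gives a CP-network, which $G$ simulates with constant slowdown.*

*Proof.* After the convergecast of a CP-network, the views of $\mathcal C$ determine all $n$ inputs. Lemma 1 gives $\phi(\mathcal C)=n$, so the convergecast may be taken to be a schedule. Each core node receives $O(|\mathcal C|)$ words in it.

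Spread the $q=O(|\mathcal C|)$ seats evenly over $\mathcal C$, and assign at most $q$ nodes to each seat. Apart from running the schedule forward or backward, the axioms only require traffic within $\mathcal C$ in which each node sends and receives $O(|\mathcal C|)$ words. A clique delivers such traffic in $O(1)$ rounds [Lenzen, 2013], and by $\mathcal A_E$ so does $G$.

For the converse, let $\mathcal C$ be the set of hosts. They learn $n$ words in $O(1)$ rounds, so $|\mathcal C|=\Omega(n/\Delta)=\Omega(\sqrt n)$. This gives $\mathcal A_B$ once the edges are added. Axiom $\mathcal A_E$ is then trivial, $\mathcal A_C$ follows from $\mathcal A_C^*$, and $\mathcal A_E^*$ simulates the new edges. ∎

We construct cores through two intermediate objects.

A *$(p,T)$-gathering* consists of disjoint *groups* of $p$ nodes that together contain at least $n/400$ nodes, a *center* for each group, and a $T$-round schedule that brings one word from every group member to its center. Centers are arbitrary nodes and need not be distinct.

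A *$(p,T)$-system* consists of at least $n/p$ *servers*, each located at a node, such that every pattern of load 1 can be realized in $T$ rounds. A pattern has *load* $\ell$ if each server sends and receives at most $\ell p$ words, and each node sends and receives at most $\ell$ further words. Splitting each server into $p$ parts and applying König's theorem shows that such a pattern takes $\ell T$ rounds.

We also need the following known result.

**Theorem 1** ([Ajtai et al., 1983; Chvátal, 1992]). *For $2\le p\le n$ there is a sorting network on $n$ wires, of depth $O(\log_p n)$, in which each comparator sorts at most $p$ wires.*

**Lemma 2.**

*(a) The seats of a $k$-dimensional core of delay $\tau$ form a $(q,O(\tau))$-system.*

*(b) If $G$ has a $(p,T)$-system with $p=\Omega(q)$, then $\tau_k(G)=O(T)$.*

*(c) If $G$ has a $(p,T)$-gathering and realizes every permutation in $T$ rounds, then it has a $(p,O(T))$-system.*

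*(d) If $G$ has a $(p,T)$-system with $2\le p\le n$, then MT and RF take $O(T\log_p n)$ rounds.*

*The constants in (c) and (d) are absolute. In (a)–(c), if the given protocols are schedules, then so are the resulting ones.*

*Proof.* (a) After using $\mathcal A_C^*$ at both ends, each seat must send and receive at most $2q$ words. Give each seat $q$ slots, so that the slots form the array $[q]^{k+1}$. It suffices to realize two permutations of this array.

Every permutation of the array is a product of $2k+1$ permutations, each acting within the lines of one coordinate direction [Beneš, 1965]. A line in the slot direction lies within one seat. For direction $i\le k$, each seat $a$ sends the word in slot $j$ to the seat obtained from $a$ by replacing $a_i$ with $j$. This is one use of $\mathcal A_E^*$, and it brings each line in direction $i$ to a single seat. That seat permutes the line and returns it.

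(b) Spread the seats evenly over the servers, and assign at most $q$ nodes to each seat. A server gets at most $q^kp/n+1=O(p/q+1)$ seats. In the required patterns it handles $O(p+q)=O(p)$ words, so these patterns have load $O(1)$.

(c) Place 400 servers at the center of each group, and consider a pattern of load 1. Running the gathering backward 400 times spreads the outgoing words of these servers over the group. Running it forward 400 times collects their incoming words from the group. Between these two steps each node sends and receives at most 401 words, which takes 401 permutations.

(d) Keep wire $i$ of the network of Theorem 1 at node $i$. In each layer, assign the comparators one at a time to a least loaded server. Each server gets at most $2p$ wires, so the layer takes $O(T)$ rounds for records of $O(1)$ words. For MT, sort the records by destination. For RF, sort them by value, and then use MT to return each position to the owner of the value. ∎

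**Theorem 2.** *For every $G$ and every Boolean function $f$ of $q$ words, each of $T_{\rm MT}(G)$, $T_{\rm RF}(G)$ and $T_f(G)$ is $O(\tau_k(G))$.*

*Proof.* For MT and RF, combine parts (a) and (d) of Lemma 2. For AA$_f$, there are at most $q^k$ areas. By part (a), each area can be sent to its own seat, which evaluates $f$ and returns the answer. ∎

## 3. Area Aggregation on an Arbitrary Network

In this section we turn an aggregation algorithm into a gathering with the same number of rounds. Throughout, $n$ exceeds a sufficiently large absolute constant, and the area size $q$ is any integer with $24\le q\le n$. Put
$$Q=qB,\qquad L=Q/4,\qquad s=\lfloor n/q\rfloor .$$

### 3.1. Description of the exposure process

Fix a network and a deterministic algorithm that runs for $T<n$ rounds and outputs one bit per area. It need not be correct. Write $\omega_v(x)$ for the view of node $v$ on input $x$.

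For each input $x$ we define sets $X_0\supseteq X_1\supseteq\dots\supseteq X_n$ containing $x$, where $X_0$ is the set of all $2^{nB}$ inputs. At step $v$, call a view of node $v$ *common* if it occurs on at least a $2^{-L}$ fraction of $X_{v-1}$.

1. If $\omega_v(x)$ is common, let $X_v$ consist of all inputs in $X_{v-1}$ on which the view of $v$ is common. We do not record which common view occurred.
2. Otherwise call $v$ a *hub*, and let $X_v=\{y\in X_{v-1}:\omega_v(y)=\omega_v(x)\}$. Give $v$ the *weight* $w_v=\log(|X_{v-1}|/|X_v|)$. Note that $w_v>L$.

As $x$ varies, these sets form a tree of successively finer partitions. We call the final sets $X_n$ *cells*. The set $H$ of hubs, their weights, and the total weight $W=\sum_{v\in H}w_v$ depend only on the cell.

### 3.2. From weights to a gathering

Call a cell *regular* if
$$\sum_{v\in S}\Big(\frac{w_v}{B}-2\Big)\le\phi(S)\qquad\text{for every }S\subseteq H.\tag{2}$$

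**Claim 2.** *A uniformly random input lies in a regular cell with probability at least $1-2/n$.*

*Proof.* Fix a nonempty $S\subseteq V$ and a tuple of views $(\sigma_v)_{v\in S}$. For $v\in S$, let $M_v=2^{w_v}$ if $v$ is a hub with view $\sigma_v$, and let $M_v=0$ otherwise.

The variable $M_v$ is determined by $X_0,\dots,X_v$. Given $X_0,\dots,X_{v-1}$, it is either identically zero, or equal to $1/\theta$ on an event of probability $\theta$ and zero elsewhere. Its conditional expectation is therefore at most 1, and so $\mathbb E\prod_{v\in S}M_v\le1$.

By Lemma 1, at most $2^{B\phi(S)}$ tuples occur. Summing over them gives
$$\mathbb E\Big[\mathbf 1_{S\subseteq H}\cdot 2^{\sum_{v\in S}w_v}\Big]\le2^{B\phi(S)}.$$
By Markov's inequality, the probability that $S\subseteq H$ and $S$ violates (2) is at most $2^{-2B|S|}\le n^{-2|S|}$. The sum over all nonempty $S$ is $(1+n^{-2})^n-1\le2/n$. ∎

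**Claim 3.** *If some regular cell has $W\ge nB/100$, then $G$ has a $(\lfloor q/8\rfloor,T)$-gathering.*

*Proof.* Let $p=\lfloor q/8\rfloor$. Every hub has $w_v/B>q/4\ge6$, so $w_v/B-2$ is at least $p$ and at least $w_v/(2B)$. Let $d_v$ be the largest multiple of $p$ not exceeding $w_v/B-2$. Then $d_v\ge w_v/(4B)$, and hence $\sum_{v\in H}d_v\ge n/400$.

Add a sink to the timed graph, with an arc of capacity $d_v$ from $(v,T)$ for each hub $v$. Consider any cut, and let $S$ be the set of hubs $v$ with $(v,T)$ on the sink side. By (2), the capacity of the cut is at least
$$\phi(S)+\sum_{v\in H\setminus S}d_v\ \ge\ \sum_{v\in H}d_v .$$
So some integral flow saturates all the new arcs. It gives a $T$-round schedule that brings $d_v$ words to each hub $v$, all from distinct nodes. Divide the nodes served by each hub into groups of size $p$. ∎

### 3.3. Analysis of the cells of small weight

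Call a cell *large* if it contains at least $2^{0.98nB}$ inputs.

**Claim 4.** *A uniformly random input lies in a cell that has $W<nB/100$ and is not large with probability at most $2^{n-nB/100}$.*

*Proof.* Fix $S\subseteq V$ and descend the tree at random as follows. At a step $v\notin S$, move to the child given by rule 1, and stop if there is none. At a step $v\in S$, move to each child given by rule 2 with probability $2^{-w_v}$, and stop with the remaining probability. This is well defined because $2^{-w_v}$ is the relative size of that child.

A cell with $H=S$ is reached with probability $2^{-W}$. Thus at most $2^{nB/100}$ cells have $H=S$ and $W<nB/100$. There are $2^n$ choices of $S$, and a cell that is not large has probability below $2^{-nB/50}$. ∎

For a cell $X$, let $o:X\to\{0,1\}^s$ record the outputs of the algorithm on $X$.

**Claim 5.** *Over all $n$-node networks and all deterministic algorithms with fewer than $n$ rounds, at most $2^{n^52^L}$ different pairs $(X,o)$ occur.*

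*Proof.* Let $\Lambda_v$ be the set of views that $v$ has on inputs in $X$. It is a single view if $v$ is a hub, and a set of common views otherwise. So $|\Lambda_v|\le2^L$.

If an input $y$ has $\omega_v(y)\in\Lambda_v$ for all $v$, then induction on $v$ shows that $y$ belongs to every ancestor $X_v$ of $X$. Therefore
$$X=\{y:\omega_v(y)\in\Lambda_v\text{ for all }v\}.$$

Call a choice of one view from each $\Lambda_v$ *consistent* if, on every edge and in every round, the word listed as sent equals the word listed as received. Each listed view obeys the algorithm. By induction on rounds, a consistent choice is therefore the true execution on the inputs that it lists. So the consistent choices are exactly the executions on inputs in $X$.

Consistency can be checked without knowing the algorithm. Hence $G$, $T$ and the sets $\Lambda_v$ determine $(X,o)$. A view has at most $n^3$ bits, so these data can be written with $n^52^L$ bits. ∎

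The *accuracy* of $(X,o)$ for $f$ is the probability that $o_j(x)$ is the value of $f$ on area $j$ of $x$, for independent uniform $x\in X$ and $j\in[s]$. Call $f$ *hard* if no large cell, of any algorithm and network as in Claim 5, has accuracy at least $0.65$ for $f$.

**Claim 6.** *All but a $2^{-n}$ fraction of the Boolean functions of $q$ words are hard.*

*Proof.* Fix $(X,o)$ with $X$ large. Let $x$ and $j$ be as above, and let $Y\in\{0,1\}^Q$ be the content of area $j$ of $x$. By subadditivity, the entropies of the $s$ areas sum to at least
$$0.98nB-(n-sq)B=sQ-0.02nB\ge0.96\,sQ,$$
since $n\le2sq$. Hence $\mathrm{Ent}(Y)\ge\mathrm{Ent}(Y\mid j)\ge0.96\,Q$.

Let $D=\{a:\Pr[Y=a]>2^{-Q/2}\}$ and $\mu=\Pr[Y\in D]$. Since $|D|\le2^{Q/2}$,
$$\mathrm{Ent}(Y)\le1+\mu Q/2+(1-\mu)Q .$$
It follows that $\mu\le0.08+2/Q\le0.1$.

Now choose $f$ uniformly at random. The accuracy is at most $\mu+\sum_{a\notin D}Z_a$, where
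$$Z_a=\Pr_{x,j}[\,Y=a\text{ and }o_j(x)=f(a)\,].$$
The $Z_a$ are independent. Each lies in $[0,\Pr[Y=a]]$ and has mean $\Pr[Y=a]/2$. So this upper bound on the accuracy has mean at most $0.55$. Also $\sum_{a\notin D}\Pr[Y=a]^2\le2^{-Q/2}$. By Hoeffding's inequality, the accuracy reaches $0.65$ with probability at most $\exp(-2^{Q/2}/50)$.

By Claim 5, $f$ fails to be hard with probability at most
$$2^{n^52^{Q/4}}\exp(-2^{Q/2}/50).$$
This is at most $2^{-n}$, because $2^{Q/4}\ge n^6$. ∎

### 3.4. Necessity of the axioms

**Theorem 3.** *Let $f$ be hard. Suppose that $G$ has a $T$-round algorithm for AA$_f$, possibly with shared randomness, in which each output is correct with probability at least $2/3$. Then $G$ has a $(\lfloor q/8\rfloor,T)$-gathering.*

*Proof.* If $T\ge n$, pipelining along a spanning tree brings all the words to one node within $T$ rounds. So assume $T<n$. Fix the random bits so that the output of a uniform area on a uniform input is correct with probability at least $2/3$. Apply the exposure process to the resulting algorithm.

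Suppose every regular cell has $W<nB/100$. By Claims 2 and 4, a uniform input then lies in a large cell with probability $1-o(1)$. Some large cell therefore has accuracy at least $2/3-o(1)\ge0.65$, contradicting the hardness of $f$. Hence Claim 3 applies. ∎

This gives our main result.

**Theorem 4.** *Fix $k\ge1$, let $n$ be sufficiently large, and let $q=\lceil n^{1/(k+1)}\rceil$. For all but a $2^{-n}$ fraction of the Boolean functions $f$ of $q$ words, every connected $n$-node network $G$ satisfies*
$$\tau_k(G)=\Theta\big(T_{\rm MT}(G)+T_f(G)\big).$$
*The constants depend only on $k$. The statement also holds if $T_f$ is the randomized complexity with error $1/3$.*

*Proof.* One direction is Theorem 2. For the other, let $f$ be hard and put $T=T_{\rm MT}(G)+T_f(G)$. Theorem 3 gives a $(\lfloor q/8\rfloor,T)$-gathering, and the MT algorithm realizes every permutation in $T$ rounds. Parts (c) and (b) of Lemma 2 give $\tau_k(G)=O(T)$. ∎

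The protocols of this core call the MT algorithm $O(1)$ times. If that algorithm is randomized and succeeds with high probability, the same proof gives a core whose protocols succeed with high probability.

## 4. Additional Converse Theorems

We now drop aggregation and ask what transposition or rank finding forces on its own.

### 4.1. Technical preliminaries

We use two known results on routing.

**Theorem 5** ([Karp et al., 1987; Leighton et al., 1994]). *Suppose each pair of a pattern has a probability distribution on paths of at most $h$ edges that join it, and the expected number of paths through each edge is at most $c$. Then one path can be chosen for each pair so that at most $c+h$ pass through any edge. Moreover, the pattern has a schedule of $O(c+h)$ rounds.*

For $c\ge1$, a *$(c,h)$-routing* assigns to every ordered pair $(v,t)$ a random path $P_{vt}$ from $v$ to $t$ with at most $h$ edges, such that
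$$\sum_{v,t}\Pr[e\in P_{vt}]\le cn\qquad\text{for every edge }e.$$
The path $P_{tt}$ has no edges.

An RF algorithm is *comparison-based* if the values can only be copied, forwarded ($O(1)$ per message), and compared at a node that holds both. Other messages are unrestricted.

**Claim 7.**

*(a) If every permutation has a $T$-round schedule whose routes have at most $h$ edges, then $G$ has a $(2T,h)$-routing.*

*(b) If RF has a $T$-round comparison-based algorithm, then $G$ has an $(O(T),2T)$-routing.*

*(c) If $G$ has a $(c,h)$-routing, then every permutation has a schedule of $O(c+h)$ rounds.*

*Proof.* Throughout, we shorten walks to paths.

(a) Use the routes of the $n$ cyclic shifts. Each schedule uses an edge at most $2T$ times.

(b) Two values that are consecutive in sorted order must meet at some node. Otherwise, exchanging them would change no comparison and hence no output. Their routes to the meeting point join their owners by a walk of at most $2T$ edges. Each edge carries $O(T)$ values, and each value belongs to at most two consecutive pairs. So each edge lies on $O(T)$ of these walks.

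Under a uniformly random order, the value of $t$ immediately follows that of $v\ne t$ with probability $1/n$. Let $P_{vt}$ be their walk conditioned on this event. Taking expectations gives $\frac1n\sum_{v,t}\Pr[e\in P_{vt}]=O(T)$.

(c) As in [Valiant and Brebner, 1981], choose a uniform node $t$ for each $v$, and follow $P_{vt}$ and then the reverse of $P_{\pi(v)t}$. These walks have at most $2h$ edges, and the expected number through an edge is at most $2c$. Apply Theorem 5. ∎

### 4.2. Store-and-forward transposition

Consider a family of paths with distinct first vertices. A *$p$-spider* in it consists of initial segments of $p$ of the paths that end at a common vertex and are otherwise vertex-disjoint. The segments are its *legs*, and their first vertices are its *feet*. A leg may have no edges. The next claim follows the proof of the sunflower lemma [Erdős and Rado, 1960].

**Claim 8.** *Let $p\ge2$. Consider a family of paths of at most $h$ edges, with distinct first vertices and a common last vertex $t$. If it has no $p$-spider, then its size is at most $h!\,p^h$. For $h\ge1$, its size is also at most $1+\deg(t)\,(h-1)!\,p^{h-1}$.*

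*Proof.* The case $h=0$ is clear. For $h\ge1$, take a maximal subfamily whose paths are disjoint except at $t$. It has fewer than $p$ paths, so it contains at most $(p-1)h$ vertices other than $t$. Every path with at least one edge passes through one of these vertices, say $u$.

The initial segments ending at $u$ have at most $h-1$ edges and contain no $p$-spider. By induction, the size of the family is at most $1+(p-1)h\,(h-1)!\,p^{h-1}\le h!\,p^h$. For the second bound, let $u$ range over the neighbors of $t$. ∎

**Lemma 3.** *Suppose $G$ has a $(c,h)$-routing, and the integer $p\ge2$ satisfies*
$$h!\,p^h\le\frac n2\qquad\text{or}\qquad1+\frac{4m}{n}(h-1)!\,p^{h-1}\le\frac n2 .$$
*Then $G$ has a $(\lceil p/2\rceil,O(c+h))$-gathering, with an absolute implied constant.*

*Proof.* We first define a random spider. At least $n/2$ nodes have degree at most $4m/n$. Choose one of them, $t$, uniformly, and sample the $n$ paths $P_{vt}$. By Claim 8, as long as more than $n/2$ of these paths remain, we can find a $p$-spider and remove its $p$ paths. This produces $J=\lceil n/(2p)\rceil$ spiders. Choose one of them uniformly.

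A given node is a foot of the chosen spider with probability at most $1/J\le2p/n$. A given edge belongs to it with probability at most $(2/n)\cdot cn/J\le4cp/n$.

Sample $N=\lceil n/(32p)\rceil$ such spiders independently, and put $K=\lceil c\rceil+h+4$. Call a leg *bad* if its foot is a foot of another spider, or if one of its edges belongs to at least $K$ other spiders.

Condition on one spider and fix one of its legs. There are at most $n/(32p)$ other spiders, so its foot is shared with probability at most $1/16$. The number of other spiders through a given edge is binomial with mean at most $c/8$. It reaches $K$ with probability at most $(c/8)^K/K!\le2^{-K}$. So the leg is bad with probability at most $1/16+h2^{-h-4}<1/8$.

Fix an outcome with at most $Np/8$ bad legs. At least $3N/4$ spiders have at least $\lceil p/2\rceil$ legs that are not bad. Keep exactly that many legs in each of them. The feet of the kept legs are distinct and number at least $3n/256$. Each edge lies on at most $K$ kept legs. Theorem 5 supplies the schedule. ∎

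**Theorem 6.** *Fix $h$, and suppose $G$ has a $(c,h)$-routing.*

1. *If $h\ge2$, then $\tau_{h-1}(G)=O(c)$.*
2. *If $h\ge3$ and $m=O(n)$, then $\tau_{h-2}(G)=O(c)$.*

*The protocols of these cores are schedules. In both cases there are networks with $c=O(1)$ on which every core of smaller dimension has delay $n^{\Omega(1)}$.*

*Proof.* Lemma 3 applies with $p=\Theta(n^{1/h})$ in the first case and with $p=\Theta(n^{1/(h-1)})$ in the second. Combine it with Claim 7(c) and parts (c) and (b) of Lemma 2.

For optimality in the first case, take the product of $h$ cliques of size $a$, so that $n=a^h$. Correcting the coordinates in order puts $2a^{h-1}\le n$ paths on each edge, and $\Delta=O(n^{1/h})$.

In the second case, take the product of $h-2$ cliques of size $a$ and attach $a$ leaves to every vertex. The same rule gives an $(O(1),h)$-routing, while $m=O(n)$ and $\Delta=O(n^{1/(h-1)})$. In both cases (1) gives the lower bound. ∎

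### 4.3. Rank finding and online routing

**Corollary 1.** *For a family of networks, the following are equivalent.*

1. *Every permutation has a schedule of $O(1)$ rounds.*
2. *RF has a comparison-based algorithm with $O(1)$ rounds.*
3. *For some fixed $k$, there is a $k$-dimensional core of delay $O(1)$ whose protocols are schedules.*

*Proof.* Each of the first two statements implies the third, by Claim 7 and Theorem 6. The third implies the first by Lemma 2(a). It also implies the second, because the algorithm of Lemma 2(d) then only forwards and compares the values. ∎

The constants in Lemma 3 are absolute, so we also obtain a bound for slower networks.

**Corollary 2.** *If every permutation on $G$ has a schedule of $R$ rounds, then MT and RF have deterministic algorithms on $G$ with $O(R^2)$ rounds.*

*Proof.* Put $y=n^{1/R}$. By parts (c) and (d) of Lemma 2, it suffices to find a $(g,O(R))$-gathering with $g\ge\sqrt y$, since then $g\ge2$ and $\log_g n\le2R$.

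Suppose $y\ge64R^2$. By Claim 7(a), $G$ has a $(2R,R)$-routing. The integer $p=\lfloor y/(2R)\rfloor$ satisfies $R!\,p^R\le n/2$. Lemma 3 gives groups of size $\lceil p/2\rceil\ge y/(8R)\ge\sqrt y$.

Otherwise put $g=\lceil\sqrt y\rceil\le8R$. List the nodes in order of first visit on a depth-first tour of a spanning tree, and form $\lfloor n/g\rfloor$ groups of $g$ consecutive nodes. The groups span disjoint pieces of a tour of length less than $2n$, so at least half of the pieces have length at most $8g$. Keep these groups, and move each along its piece to the first node of the piece. Each edge is used by at most $2g$ words, so Theorem 5 gives a schedule of $O(g)=O(R)$ rounds. ∎

### 4.4. Networks of diameter three

Our last converse yields the original axioms and allows arbitrary coding.

**Theorem 7.** *Suppose $m=O(n)$, $\Delta=O(\sqrt n)$, the diameter of $G$ is at most 3, and $T_{\rm MT}(G)=O(1)$. Then $G$ is a CP-network. This is false if diameter 4 is allowed.*

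*Proof.* Let $m\le Cn$ and $\Delta\le C\sqrt n$, and let $n$ be large.

*A dense subgraph.* Let $Z$ be the set of nodes of degree at most $4C$, so $|Z|\ge n/2$. Let $a(u)$ be the number of neighbors of $u$ in $Z$. Only $O(n^{3/2})$ pairs of nodes of $Z$ are within distance 2. So at least $n^2/10$ unordered pairs in $Z$ are at distance exactly 3. Counting them by the middle edge of a shortest path gives
$$\sum_{\{u,u'\}\in E}a(u)a(u')\ge n^2/10 .$$

Put $\varepsilon=1/(20C^2)$ and $U=\{u:a(u)\ge\varepsilon\sqrt n\}$. Edges with an endpoint outside $U$ contribute at most $Cn\cdot\varepsilon\sqrt n\cdot C\sqrt n=n^2/20$ to the sum. Each other edge contributes at most $C^2n$. So $U$ spans at least $\varepsilon n$ edges. Moreover $|U|=O(\sqrt n)$, because $\sum_u a(u)\le2m$.

*Choice of the core.* Write $e(S)$ for the number of edges spanned by $S$. Following a standard way of finding an expanding subgraph, let $\mathcal C$ maximize $e(S)/|S|^{3/2}$ over nonempty $S\subseteq U$. Let $\rho$ be the maximum, and put $N=|\mathcal C|$.

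We have $\rho=\Omega(n^{1/4})$ and $\rho\le\sqrt N$. Hence $N=\Theta(\sqrt n)$ and $\rho=\Theta(\sqrt N)$. If $S\subset\mathcal C$ has size $xN$ with $0<x\le1/2$, then the number of edges between $S$ and $\mathcal C\setminus S$ is at least
$$\rho N^{3/2}\big(1-x^{3/2}-(1-x)^{3/2}\big)\ \ge\ \rho N^{3/2}x\,(1-2^{-1/2})\ =\ \Omega(N|S|).$$
Thus $G[\mathcal C]$ has all degrees $\Theta(N)$ and conductance $\Omega(1)$. Since $\Delta=O(N)$, Axiom $\mathcal A_B$ holds.

*Axiom $\mathcal A_E$.* Let $P$ be the simple random walk on $G[\mathcal C]$, let $\nu$ be its stationary distribution, and put $M=(I+P)/2$. By Cheeger's inequality [Sinclair and Jerrum, 1989], the nontrivial eigenvalues of $M$ lie in $[0,\lambda]$ for a constant $\lambda<1$.

The functions $g_u(w)=P(u,w)/\nu(w)$ are $O(1)$ and have mean 1 under $\nu$. By reversibility,
$$\frac{(PM^\ell P)(u,v)}{\nu(v)}=\langle g_u,M^\ell g_v\rangle_\nu=1\pm O(\lambda^\ell).$$
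This is at least $1/2$ for a suitable constant $\ell$.

Start a walk from $\nu$, and take one step of $P$, then $\ell$ steps of $M$, then one step of $P$. Every ordered pair is its pair of endpoints with probability $\Omega(N^{-2})$. By stationarity, every edge is used with probability $O(N^{-2})$. Conditioning on the endpoints gives each pair a random walk of length $O(1)$, and the expected total number of these walks through an edge is $O(1)$. Theorem 5, applied in $G[\mathcal C]$, gives $\mathcal A_E$.

*Axiom $\mathcal A_C$.* We have $\sum_{u\in\mathcal C}a(u)\ge\varepsilon N\sqrt n=\Omega(n)$, and each node of $Z$ is counted at most $4C$ times. So $\Omega(n)$ nodes have a neighbor in $\mathcal C$. Split the periphery into $O(1)$ batches. For each batch, MT moves its words to distinct such nodes, and one more round moves them into $\mathcal C$.

*Diameter 4.* Subdivide every edge of a clique. The result has $m=O(n)$, $\Delta=O(\sqrt n)$ and diameter 4. It simulates, with constant slowdown, the CP-network obtained by adding the clique edges back. So $T_{\rm MT}=O(1)$ by Claim 1 and Theorem 2. But every set of $N$ nodes in it spans at most $2N$ edges, so no set can serve as the core of a CP-network. ∎

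## References

Ahlswede, R., Cai, N., Li, S.-Y. R., and Yeung, R. W. (2000). Network information flow. *IEEE Trans. Information Theory*, 46.

Ajtai, M., Komlós, J., and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica*, 3.

Avin, C., Borokhovich, M., Lotker, Z., and Peleg, D. (2014). Distributed computing on core-periphery networks: Axiom-based design. arXiv:1404.6561.

Balliu, A., Fraigniaud, P., Lotker, Z., and Olivetti, D. (2016). Sparsifying congested cliques and core-periphery networks. In *Proc. SIROCCO*.

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Chattopadhyay, A., Langberg, M., Li, S., and Rudra, A. (2017). Tight network topology dependent bounds on rounds of communication. In *Proc. SODA*. arXiv:1608.03313.

Chvátal, V. (1992). Lecture notes on the new AKS sorting network. Technical report, Rutgers University.

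Drucker, A., Kuhn, F., and Oshman, R. (2014). On the power of the congested clique model. In *Proc. PODC*.

Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *J. London Math. Soc.*, 35.

Ford, L. R. and Fulkerson, D. R. (1958). Constructing maximal dynamic flows from static flows. *Operations Research*, 6.

Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. In *Proc. FOCS*.

Haeupler, B., Wajc, D., and Zuzic, G. (2021). Universally-optimal distributed algorithms for known topologies. In *Proc. STOC*.

Karp, R. M., Leighton, F. T., Rivest, R. L., Thompson, C. D., Vazirani, U. V., and Vazirani, V. V. (1987). Global wire routing in two-dimensional arrays. *Algorithmica*, 2.

Korhonen, J. H. and Suomela, J. (2018). Towards a complexity theory for the congested clique. In *Proc. SPAA*.

Leighton, F. T., Maggs, B. M., and Rao, S. B. (1994). Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. *Combinatorica*, 14.

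Lenzen, C. (2013). Optimal deterministic routing and sorting on the congested clique. In *Proc. PODC*. arXiv:1207.1852.

Meyer auf der Heide, F. and Scheideler, C. (2001). Deterministic routing with bounded buffers: Turning offline into online protocols. *Combinatorica*, 21(1):95–138.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82.

Valiant, L. G. (1977). Graph-theoretic arguments in low-level complexity. In *Proc. MFCS*.

Valiant, L. G. and Brebner, G. J. (1981). Universal schemes for parallel communication. In *Proc. STOC*.
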